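\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}_0}
\newcommand{\Pn}{\mathcal{P}_1}
\newcommand{\sU}{\textbf{U}}
\newcommand{\sG}{\textbf{G}}
\newcommand{\sN}{\textbf{N}}

\title{Stability of the Gibbs sampler for linear hierarchical models:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Papaspiliopoulos and Roberts which classifies the centred and non-centred Gibbs samplers for a linear hierarchical model as uniformly, geometrically or sub-geometrically ergodic, according to the tails of the errors. Under the posterior the parameter is a sum of two independent variables. One variance decomposition then decides geometric ergodicity, and one ratio of densities decides uniform ergodicity. The proof also bounds the rate of convergence on both sides, and shows that none of the geometric cases is uniform.
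\end{abstract}

\section{Introduction}

Hierarchical models are commonly fitted with the Gibbs sampler, which updates the missing data and the parameters in turn. Its performance depends on how the missing data are parametrised, and the usual choices are the centred and the non-centred parametrisation \cite{GSC,PRS}. In Gaussian linear models both converge geometrically, at known rates \cite{RS}. With other errors the difference can be qualitative. Papaspiliopoulos and Roberts \cite[Theorem 3.6]{PR} determined the type of convergence of both samplers for all sixteen pairings of Cauchy, double exponential, Gaussian and lighter than Gaussian errors.

Theirs is the only proof of the whole classification known to us. It first establishes three general criteria, by means of minorisation, exponential drift conditions and Cheeger's inequality. It then finds, model by model, how the conditional distribution of the missing data behaves for large values of the parameter. Two models need drift conditions of their own, and the Gaussian model is taken from \cite{RS}.

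In this paper we work with the chain in equilibrium, where the two errors are independent. A single variance decomposition gives a lower and an upper bound on the rate. The lower bound settles all the sub-geometric cases, and the upper bound all the geometric ones. Uniform ergodicity is decided by comparing the posterior density of the parameter with the density of one error. No drift condition, capacitance argument or limiting conditional distribution is needed. The only result about Markov chains that is used without proof is Doeblin's theorem.

The tools have a history, although we prove what we use. The link between the Gibbs sampler and maximal correlation is due to \cite{Amit,LWK}, and that between geometric ergodicity and the spectral gap to \cite{RR,RT}. Gibbs samplers for sums of independent variables are diagonalised for special families in \cite{DKSC}. Our upper bound combines a Poincar\'e inequality with the Cram\'er--Rao inequality. This device was used for sums of independent variables by Johnson and Barron \cite{JB}. Closest to our use of it is the work of Andrieu and Power \cite[Theorem 2 and Remark 6]{AP}, who bound spectral gaps of Markov chains in this way and announce a companion project on two-stage Gibbs samplers. For a Gaussian hidden error the bound appears in \cite{CCSW,KO}. The Poincar\'e inequality comes from the classical argument for Hardy's inequality; see \cite{Muck,BL}. The minorisation (\ref{e:minor}) and the symmetry between the two samplers are taken from \cite{PR}. Our contribution is to reduce the whole classification to these elementary estimates.

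Section \ref{s:model} introduces the model and the samplers. Section \ref{s:results} states the general estimates and the classification, Theorem \ref{t:main}. Section \ref{s:disc} comments on the scope of the method, and Section \ref{s:proofs} gives the proofs. For completeness we also give short proofs of the three general criteria of \cite{PR}, although the classification no longer depends on them.

\section{Model, parametrisations and motivation}\label{s:model}

\subsection{The linear hierarchical model}

Consider
\begin{equation}\label{e:model}
Y=X+Z_1,\qquad X=\Theta+Z_2,
\end{equation}
with a flat prior on $\Theta$. The errors $Z_1,Z_2$ are independent, and their densities $f_1,f_2$ are symmetric, continuous, bounded and positive on $\mathbb R$. Subtracting the observed value $y$ from $X$ and $\Theta$, we may take $y=0$. From now on all distributions are conditional on this observation.

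The posterior density of $(X,\Theta)$ is $f_1(x)f_2(\theta-x)$. In other words,
\begin{equation}\label{e:sum}
\Theta=X+W,\qquad\text{where $X\sim f_1$ and $W\sim f_2$ are independent.}
\end{equation}
In particular $\Theta$ has the positive continuous density $\pi=f_1*f_2$.

\subsection{The two Gibbs samplers}

The centred sampler $\Pc$ alternately updates $X$ and $\Theta$. From $\Theta_0=\theta$ it draws $X$ from $\Law(X\mid\Theta=\theta)$ and sets $\Theta_1=X+W'$, where $W'\sim f_2$ is drawn afresh. The chain $\{\Theta_n\}$ has transition density
\begin{equation}\label{e:p}
p(\theta,t)=\frac1{\pi(\theta)}\int f_1(x)f_2(\theta-x)f_2(t-x)\,dx ,
\end{equation}
and we write $P$ for its transition operator. Note that $\pi(\theta)p(\theta,t)$ is symmetric and that $p\le\|f_2\|_\infty$.

The non-centred sampler $\Pn$ alternately updates $\tilde X=X-\Theta=-W$ and $\Theta$. By (\ref{e:sum}), \emph{its $\Theta$-chain is that of $\Pc$ with $f_1$ and $f_2$ exchanged}. It is therefore enough to study $\Pc$.

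\subsection{A motivating example}

Let $Z_1$ be Cauchy and $Z_2\sim N(0,5)$, as in \cite[Section 2.3]{PR}. In equilibrium a step of $\Pc$ equals $W'-W$ and has variance $10$, whereas $\Theta$ has infinite variance. For a reversible chain with a spectral gap, the variance of the target is at most a constant times that of a step. So $\Pc$ cannot be geometrically ergodic, and we have seen this without examining $\Law(X\mid\Theta=\theta)$. Proposition \ref{p:rate} makes the argument precise.

\section{Convergence of the Gibbs sampler}\label{s:results}

As in \cite{PR}, a sampler is \emph{geometrically ergodic} if there are $\rho\in(0,1)$ and a finite function $M$ such that
\begin{equation}\label{e:ge}
\Delta_n(\theta):=\sup_{|\phi|\le1}|P^n\phi(\theta)-\E\phi(\Theta)|\le M(\theta)\rho^n
\qquad\text{for all $\theta$ and $n\ge1$.}
\end{equation}
It is \emph{uniformly ergodic} if $M$ can be taken bounded.

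\subsection{General estimates}

The squared maximal correlation of $X$ and $\Theta$ is
\[
r=\sup_\phi\frac{\Var\E\{\phi(\Theta)\mid X\}}{\Var\phi(\Theta)},
\]
where $\phi$ ranges over bounded measurable functions with $\Var\phi(\Theta)>0$. We begin with a standard fact.

\begin{lemma}\label{l:gap}
$\Pc$ is geometrically ergodic if and only if $r<1$. In that case $r$ is the infimum of the possible values of $\rho$ in (\ref{e:ge}), and $\Delta_n(\theta)\le\{\|f_2\|_\infty/\pi(\theta)\}^{1/2}\,r^{n-1}$.
\end{lemma}

The next two results concern geometric and uniform ergodicity respectively.

\begin{proposition}\label{p:rate}
Let $v_i=\int x^2f_i(x)\,dx$.
\begin{enumerate}
\item If $v_2<\infty$, then $r\ge v_1/(v_1+v_2)$, the right side being $1$ when $v_1=\infty$.
\item Suppose that $\int_x^\infty f_1\le cf_1(x)$ for all $x\ge0$, and that $f_2$ is absolutely continuous with finite Fisher information $I=\int(f_2')^2/f_2$. Then $r\le 4c^2I/(1+4c^2I)$.
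\end{enumerate}
\end{proposition}

\begin{proposition}\label{p:unif}
Let $f_2$ be non-increasing on $[0,\infty)$.
\begin{enumerate}
\item If $\pi/f_2$ is bounded, then $\Pc$ is uniformly ergodic.
\item If $\pi(\theta+k)/f_2(\theta)\to\infty$ as $\theta\to\infty$, for every $k>0$, then $\Pc$ is not uniformly ergodic.
\end{enumerate}
\end{proposition}

\subsection{Stability according to the tails of the errors}

The error distributions are listed in Table \ref{t:dist}. Each $Z_i$ has its own scale $\sigma_i>0$ and, in family L, its own exponent. We write \sU\ for uniformly ergodic, \sG\ for geometrically but not uniformly ergodic, and \sN\ for not geometrically ergodic.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Family & Code & Density proportional to\\ \hline
Cauchy & C & $1/(\sigma^2+x^2)$\\
Double exponential & E & $\exp(-|x|/\sigma)$\\
Gaussian & G & $\exp\{-x^2/(2\sigma^2)\}$\\
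Exponential power & L & $\exp(-|x/\sigma|^\beta)$, $\beta>2$\\ \hline
\end{tabular}
\caption{The four families of errors.}\label{t:dist}
\end{table}

\begin{theorem}\label{t:main}
For model (\ref{e:model}), the samplers $\Pc$ and $\Pn$ behave as shown in Table \ref{t:stab}. When both errors are double exponential, $\Pc$ is \sU\ if $\sigma_1<\sigma_2$ and \sG\ otherwise, while $\Pn$ is \sU\ if $\sigma_2<\sigma_1$ and \sG\ otherwise.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
$\Pc$ & C & E & G & L\\ \hline
C & \sU & \sU & \sU & \sU\\
E & \sN & \sG/\sU & \sU & \sU\\
G & \sN & \sG & \sG & \sG\\
L & \sN & \sG & \sG & \sG\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|cccc|}
\hline
$\Pn$ & C & E & G & L\\ \hline
C & \sU & \sN & \sN & \sN\\
E & \sU & \sU/\sG & \sG & \sG\\
G & \sU & \sU & \sG & \sG\\
L & \sU & \sU & \sG & \sG\\ \hline
\end{tabular}
\caption{Stability of the two samplers. Columns give $\Law(Z_1)$ and rows give $\Law(Z_2)$.}\label{t:stab}
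\end{table}

\noindent\emph{Remark 1.} This is Theorem 3.6 of \cite{PR}, together with the assertion that no entry \sG\ can be improved to \sU. When neither error is Cauchy, the proof shows that the rate of $\Pc$ satisfies
\[
\frac{v_1}{v_1+v_2}\le r\le\frac{I}{I+f_1(0)^2}.
\]

\medskip
\noindent\emph{Remark 2.} The classification is unchanged if each $f_i$ is replaced by a symmetric continuous density whose ratio to $f_i$ is bounded away from $0$ and $\infty$. Indeed, the joint density of $(X,\Theta)$ then changes by a bounded factor. So do the conditional probabilities estimated in the proof of Proposition \ref{p:unif}. So does $1-r$, which is the infimum over $\phi$ of
\[
\min_h\E\{\phi(\Theta)-h(X)\}^2\Big/\min_{a\in\mathbb R}\E\{\phi(\Theta)-a\}^2 .
\]

\medskip
\noindent\emph{Remark 3.} Two points matter in a comparison with the arXiv version of \cite{PR}. In its treatment of the (E,E) model, $\sigma$ should be read as a rate rather than a scale. Its treatment of the (L,G) model asserts that $\Law(X\mid\Theta=\theta)$ and $\Law(\tilde X\mid\Theta=\theta)$ have exponential tails uniformly in $\theta$. That would make both samplers uniformly ergodic, which they are not. The entries in the table are nevertheless correct.

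\subsection{The robustness criteria}

The following general result is not used in the proof of Theorem \ref{t:main}.

\begin{theorem}[{\cite[Theorems 3.3--3.5]{PR}}]\label{t:robust}
The following statements hold for $\Pc$, and they hold for $\Pn$ with $X$ and $W$ exchanged.
\begin{enumerate}
\item If $\liminf_{|\theta|\to\infty}\Prob(|X|\le k\mid\Theta=\theta)>0$ for some $k$, the sampler is uniformly ergodic.
\item If $\Law(W\mid\Theta=\theta)\to\Law(W)$ weakly as $|\theta|\to\infty$, it is not geometrically ergodic.
\item Suppose there are $a,b,d>0$ such that $\Prob(|W|>w\mid\Theta=\theta)\le ae^{-bw}$ for all $\theta$ and $w\ge0$, and $\operatorname{sgn}(\theta)\E(W\mid\Theta=\theta)\ge d$ for all large $|\theta|$. Then it is geometrically ergodic.
\end{enumerate}
\end{theorem}

In the terminology of \cite{PR}, the first hypothesis is PTIP and the second is RID (RIP for $\Pn$). The third follows from GTIP and DUR (PUR for $\Pn$).

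\section{Discussion}\label{s:disc}

When neither error is Cauchy, geometric ergodicity of $\Pc$ involves no comparison between the two tails. It follows from one condition on $f_1$ and a separate one on $f_2$, and this is why nine models can be treated together. The relative weight of their tails matters only for uniformity.

The representation (\ref{e:sum}) also supports the advice in \cite{PR} to mix the two samplers. If $\E\phi(\Theta)=0$, then $\E\{\phi(\Theta)\mid X\}$ and $\E\{\phi(\Theta)\mid W\}$ are projections of $\phi(\Theta)$ on orthogonal subspaces, as in \cite{DKS}. Their variances thus add up to at most $\Var\phi(\Theta)$. By (\ref{e:form}) below, choosing between $\Pc$ and $\Pn$ with a fair coin at each step gives an $L^2$ rate of at most $1/2$, whatever the errors.

With several random effects the errors are no longer independent under the posterior. We do not treat that extension, which is suggested without proof in \cite[Remark 1]{PR}, nor the grouped sampler and the latent Gaussian process model studied there.

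\section{Proofs of the results}\label{s:proofs}

Inner products and norms without a subscript are those of $L^2(\pi)$, and $L^2_0$ is the subspace of functions with mean zero.

\subsection{The classification}

\begin{proof}[Proof of Lemma \ref{l:gap}]
Since $P\phi(\Theta)=\E[\E\{\phi(\Theta)\mid X\}\mid\Theta]$, we have
\begin{equation}\label{e:form}
\langle\psi,P\phi\rangle=\E\big[\E\{\psi(\Theta)\mid X\}\,\E\{\phi(\Theta)\mid X\}\big].
\end{equation}
So $P$ is self-adjoint and non-negative, and its norm on $L^2_0$ is $r$.

Let $|\phi|\le1$ and $\psi=P^{n-1}\phi-\E\phi(\Theta)$, so that $\|\psi\|\le r^{n-1}$. By reversibility $p(\theta,t)\le\|f_2\|_\infty\pi(t)/\pi(\theta)$. Hence
\[
|P\psi(\theta)|^2\le\int p(\theta,t)\psi(t)^2dt\le\|f_2\|_\infty\|\psi\|^2/\pi(\theta),
\]
which is the stated bound on $\Delta_n$.

Conversely, assume (\ref{e:ge}), with the measurable choice $M=\sup_n\rho^{-n}\Delta_n$. Let $\phi\in L^2_0$ be bounded, have norm one, and vanish outside $\{M\le k\}$ for some $k$. Jensen's inequality for the spectral measure of $\phi$ gives
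\[
\langle\phi,P\phi\rangle^n\le\langle\phi,P^n\phi\rangle\le k\|\phi\|_\infty^2\,\rho^n .
\]
Letting $n\to\infty$ shows that $\langle\phi,P\phi\rangle\le\rho$. As $M$ is finite, such $\phi$ are dense in the unit sphere of $L^2_0$. Thus $r\le\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rate}]
For bounded $\phi$ put $u(x)=\E\phi(x+W)$ and $s(x)=\Var\phi(x+W)$. By (\ref{e:sum}), $u(X)=\E\{\phi(\Theta)\mid X\}$ and
\begin{equation}\label{e:anova}
\Var\phi(\Theta)=\Var u(X)+\E s(X).
\end{equation}

1. Take $\phi(\theta)=\max\{-k,\min(\theta,k)\}$. It is odd, so $\E\phi(\Theta)=0$. It is $1$-Lipschitz, so $s\le v_2$. By (\ref{e:anova}), $(1-r)\E\phi(\Theta)^2\le v_2$. As $k\to\infty$, $\E\phi(\Theta)^2$ increases to $v_1+v_2$, and the claim follows.

2. The function $f_2'$ is integrable, because $I<\infty$, and has integral zero. Thus $u(x)=\int\phi(t)f_2(t-x)\,dt$ has the bounded continuous derivative
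\[
u'(x)=-\int\{\phi(x+w)-u(x)\}f_2'(w)\,dw .
\]
By Cauchy--Schwarz, $u'(x)^2\le I\,s(x)$; this is the Cram\'er--Rao inequality.

Now put $h=u-u(0)$. Bound $h(x)^2$ by the integral of $2|hu'|$ between $0$ and $x$, and exchange the order of integration:
\[
\E h(X)^2\le2\int|h(t)u'(t)|\Big(\int_{|t|}^\infty f_1\Big)dt\le2c\,\E|h(X)u'(X)| .
\]
Applying Cauchy--Schwarz to the right side, we obtain
\[
\Var u(X)\le\E h(X)^2\le4c^2\,\E u'(X)^2\le4c^2I\,\E s(X).
\]
Together with (\ref{e:anova}), this is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:unif}]
1. Doeblin's theorem \cite[Theorem 16.2.4]{MT} says that if $p(\theta,t)\ge q(t)\ge0$ for all $\theta,t$, then $\Delta_n\le2(1-\int q)^n$. By (\ref{e:p}),
\begin{equation}\label{e:minor}
p(\theta,t)\ge\Prob(|X|\le k\mid\Theta=\theta)\,\min_{|x|\le k}f_2(t-x).
\end{equation}
So it suffices to bound the first factor away from zero for $k=1$, and by symmetry we may take $\theta\ge0$. For $0\le x\le1$ we have $|\theta-x|\le\max(\theta,1)$, and hence $f_2(\theta-x)\ge f_2(\theta)f_2(1)/f_2(0)$. Therefore
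\[
\Prob(|X|\le1\mid\Theta=\theta)\ge\frac{f_2(\theta)}{\pi(\theta)}\,\frac{f_2(1)}{f_2(0)}\int_0^1f_1 ,
\]
which is bounded away from zero.

2. For each $k>0$ and $\theta\ge0$, monotonicity gives
\[
\Prob(X\le k\mid\Theta=\theta+k)\le f_2(\theta)/\pi(\theta+k),
\]
and this tends to $0$ as $\theta\to\infty$. So $\Theta_1=X+W'\to\infty$ in probability as $\Theta_0\to\infty$. It follows that if a bounded function $\phi$ tends to $0$ at $+\infty$, then so does $P\phi$, and hence every $P^n\phi$. Taking $\phi=\mathbf 1_{(-\infty,0]}$, which has mean $1/2$, we get $\sup_\theta\Delta_n(\theta)\ge1/2$ for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The table for $\Pn$ is the transpose of that for $\Pc$, so we consider only $\Pc$.

\medskip\noindent\textbf{Row C.} In all four columns $f_1\le Kf_2$ for some $K$. Also $f_2*f_2$ is the Cauchy density of scale $2\sigma_2$, which is at most $2f_2$. Hence $\pi\le2Kf_2$, and Proposition \ref{p:unif}(1) gives \sU.

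\medskip\noindent\textbf{Geometric ergodicity in rows E, G, L.} Here $f_2(x)\propto\exp(-\lambda|x|^\beta)$ with $\lambda>0$ and $\beta\ge1$. Both $v_2$ and $I=\lambda^2\beta^2\,\E|W|^{2\beta-2}$ are finite. In column C we have $v_1=\infty$, so $r=1$ by Proposition \ref{p:rate}(1).

In the other columns $f_1$ has the same form, with some exponent $\gamma\ge1$. For $x,t\ge0$ we have $(x+t)^\gamma\ge x^\gamma+t^\gamma$, that is, $f_1(x+t)\le f_1(x)f_1(t)/f_1(0)$. Integrating over $t\ge0$ shows that Proposition \ref{p:rate}(2) applies with $c=1/\{2f_1(0)\}$, so $r<1$. By Lemma \ref{l:gap}, geometric ergodicity fails in column C and holds in the other three.

\medskip\noindent\textbf{Uniform ergodicity in rows E, G, L.} For $k\ge0$ write
\[
\frac{\pi(\theta+k)}{f_2(\theta)}=\E R_\theta,\qquad
R_\theta=\exp\big\{\lambda\big(|\theta|^\beta-|\theta+k-X|^\beta\big)\big\}.
\]
In rows G and L we have $\beta>1$, so $R_\theta\to\infty$ as $\theta\to\infty$ on the event $\{X>k\}$, which has positive probability. Fatou's lemma and Proposition \ref{p:unif}(2) exclude uniform ergodicity.

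In row E we have $R_\theta\le e^{|X-k|/\sigma_2}$, and $R_\theta\to e^{(X-k)/\sigma_2}$ as $\theta\to\infty$. If $\E e^{|X|/\sigma_2}<\infty$, the inequality with $k=0$ and Proposition \ref{p:unif}(1) give \sU. Otherwise $\E e^{X/\sigma_2}=\infty$ by symmetry, and Fatou's lemma excludes \sU\ as before. Finally, $\E e^{|X|/\sigma_2}$ is finite exactly in columns G and L, and in column E when $\sigma_1<\sigma_2$.
\end{proof}

\subsection{The robustness criteria}

\begin{proof}[Proof of Theorem \ref{t:robust}]
1. The first factor in (\ref{e:minor}) is positive and continuous in $\theta$, so the hypothesis bounds it away from zero. Doeblin's theorem applies. This is the argument of \cite{PR}.

2. As $\Theta_0=\theta\to\infty$, the characteristic function $\chi_\theta$ of $\Theta_1-\theta$ converges pointwise to the characteristic function $\chi$ of $W'-W$. We claim that the characteristic function of $\Theta_n-\theta$ tends to $\chi^n$. If this holds for $n$, then $\Theta_n\to\infty$ in probability, and so
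\[
\E_\theta\, e^{i\xi(\Theta_{n+1}-\theta)}=\E_\theta\big\{e^{i\xi(\Theta_n-\theta)}\chi_{\Theta_n}(\xi)\big\}\to\chi(\xi)^{n+1}.
\]
This proves the claim. The limit law has a symmetric density, so $\Prob_\theta(\Theta_n>\theta)\to1/2$. For $H=(k,\infty)$,
\[
\inf_{\theta>k}\Prob_\theta(\Theta_n>\theta)\le\frac{\langle\mathbf 1_H,P^n\mathbf 1_H\rangle}{\pi(H)}\le\pi(H)+r^n .
\]
Letting $k\to\infty$ gives $r^n\ge1/2$ for every $n$. Hence $r=1$, and Lemma \ref{l:gap} applies.

3. We use the drift theorem \cite[Theorem 15.0.1]{MT}: an irreducible aperiodic chain is geometrically ergodic if $PV\le\eta V+B\mathbf 1_C$ for a finite function $V\ge1$, constants $\eta<1$ and $B<\infty$, and a small set $C$. Our chain is irreducible and aperiodic because $p>0$, and compact sets are small by (\ref{e:minor}).

Let $V(\theta)=\cosh\alpha\theta$ with $0<\alpha\le b/2$, and let $K=\sup_\theta\E(W^2e^{b|W|/2}\mid\Theta=\theta)<\infty$. Taylor's theorem gives
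\[
V(\theta+w)\le V(\theta)\big\{1+\alpha w\tanh\alpha\theta+\alpha^2w^2e^{\alpha|w|}\big\}.
\]
Apply this to each of the two moves in $\Theta_1=(\theta-W)+W'$. The bound $K$ also holds for $W'$, by averaging over $\Theta$, and $\E W'=0$. Therefore
\[
\frac{PV(\theta)}{V(\theta)}\le(1+K\alpha^2)\big\{1-\alpha\tanh(\alpha\theta)\,\E(W\mid\Theta=\theta)+K\alpha^2\big\}.
\]
The right side is bounded in $\theta$. Its upper limit as $|\theta|\to\infty$ is at most $(1+K\alpha^2)(1-\alpha d+K\alpha^2)$, which is less than $1$ for small $\alpha$. The drift condition follows, with $C$ a compact interval.
\end{proof}

\end{document}
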